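# Capacity of Noiseless Energy Harvesting Channels with an Arbitrary Finite Battery and a Reset Word

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that stores randomly harvested energy in a finite battery and sends symbols over a noiseless discrete channel to a receiver that cannot see the battery. For a unit battery with i.i.d. arrivals, the capacity has a timing formula and can be evaluated by convex programming. For larger batteries, or arrivals with memory, the known general bounds require an optimization of size exponential in $1/\epsilon$ to certify an accuracy $\epsilon$. We treat every finite battery size under one assumption: some output word, called a reset word, always leaves the battery and the arrival process in the same distribution. For i.i.d. arrivals, this holds whenever some symbol uses the whole battery. For Markov arrivals with positive transition probabilities, it holds for the binary unit-battery channel, and for on-off signaling with any battery when energy arrives one unit at a time and a pulse costs at least two units. We express the capacity as the information in one cycle between resets divided by the mean cycle length. Although the encoder may be able to avoid the reset word forever, we prove that optimality forces the cycle length to have a geometric tail. This gives upper and lower bounds that meet exponentially fast. For each fixed channel of this kind with rational parameters, the capacity is therefore computable to accuracy $\epsilon$ in time polynomial in $1/\epsilon$. The results extend to noisy channels that have feedback and a reset word. They do not cover the binary channel with unit-cost pulses, Bernoulli arrivals and a battery of two or more units.

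## I. Introduction

We study communication from a transmitter whose only power supply is a finite battery, recharged by a random source. The battery level limits the symbols that can be sent. It depends on all earlier symbols and harvests, and it is hidden from the receiver. Because of these features, the capacity is a hard problem even when the channel adds no noise.

Reference [2] finds the capacity of the Gaussian channel with an unlimited battery. References [3], [4] approximate it within a constant gap for a finite battery, and [4], [5] give multi-letter expressions and bounds. Reference [6] exploits a renewal structure that arises when every arrival fills the battery and the receiver observes the arrivals. Tutuncuoglu, Ozel, Yener and Ulukus [1] isolate the noiseless binary energy harvesting channel (BEHC) with a unit battery and i.i.d. arrivals. They combine Shannon strategies [7] with the timing viewpoint of [8] to obtain the formula $\max I(U;T)/\mathbb E[T]$, where $T$ is the time between pulses. Shemuel, Sabag and Permuter [9] evaluate the capacity of this channel to any precision with convergent convex programs. These two papers are the closest to ours, and their capacity results concern the unit battery with i.i.d. arrivals.

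Beyond that case, one can use the bounds in [10, Thm. 3] for finite-state channels with feedback and encoder state information. They optimize over strategy sequences of length $n$ and contain correction terms of order $1/n$. Certifying an accuracy $\epsilon$ in this way takes a program of size exponential in $1/\epsilon$. Some structure is needed for any general algorithm, since the feedback capacity of unrestricted finite-state channels is not computable [11].

In this paper, the structure we use is a *reset word*: an output word after which the state has a fixed distribution, whatever the encoder has done. The single letter 1 is such a word for the BEHC. Theorem 1 gives reset words for four families of noiseless channels, with arbitrary battery size and, in three of the families, Markov arrivals. For a connected channel with a reset word, we prove three results.

1. Two convex programs on output trees of depth $N$ bound the capacity from above and below, and their gap decays exponentially in $N$ (Theorem 2).
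2. The capacity equals $\max I(U;Y^T)/\mathbb E[T]$, where $T$ is the time of the first reset (Theorem 3).
3. For a fixed channel with rational transition probabilities, the capacity is computable to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ (Theorem 4). The degree of the polynomial depends on the channel.

With a unit battery, the encoder cannot communicate without resetting the state. With a larger battery, it can communicate at a positive rate and never send the reset word. Thus no property of the channel alone limits the length of a cycle. Our main step, Lemma 6, shows that optimality does. A word that is too unlikely would carry a large amount of information, while the cost of steering toward it and recovering afterward is bounded by a constant. An optimal input distribution must therefore produce the word with probability bounded away from zero after every history.

Several ingredients are classical. Outputs that reset a hidden state go back to Blackwell [12]. The perturbation in Lemma 6 is a conditional version of the optimality condition for channel capacity [13, Thm. 4.5.1]. The variables of our programs are modeled on the sequence form of game theory [14], and the linearity of the conditional entropy in such variables is used for the BEHC in [9].

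## II. Channel Model

In slot $i$, the battery holds $L_i\in\{0,\dots,B\}$ units, and it is initially full. Each symbol $x$ of a finite alphabet has an integer cost $c(x)\in\{0,\dots,B\}$, and the symbol $0$ is free. The encoder sends a symbol $X_i$ with $c(X_i)\le L_i$ and then harvests $E_i$ units, so that
$$L_{i+1}=\min\{L_i-c(X_i)+E_i,\;B\}. \tag{1}$$
The arrivals take values in a finite set of nonnegative integers with largest element $\bar e\ge1$. They form a time-homogeneous Markov chain of order $m\ge0$ whose transition probabilities are all positive. The case $m=0$ is that of i.i.d. arrivals. The encoder knows the past arrivals. The receiver sees only $Y_i=X_i$.

It is convenient to work in a more general model. There are finite sets of states $\mathcal S$ and outputs $\mathcal Y$, a finite nonempty set $\mathcal X(s)$ of inputs allowed in state $s$, and a kernel $W(y,s'|x,s)$. An *encoder* for a finite random variable $M$ chooses $X_i\in\mathcal X(S_i)$, possibly at random, from $M$ and its observations. These include $S^i$ and $Y^{i-1}$. Given $X_i$ and everything the encoder knows, $(Y_i,S_{i+1})$ has law $W(\cdot,\cdot|X_i,S_i)$. The capacity $C$ is defined with fixed-length codes, a message independent of $S_1$, and vanishing average error probability. In a noiseless channel, the encoder knows $Y^{i-1}$ without any feedback link.

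A *path* is a sequence $(s_1,x_1,y_1,s_2,\dots,x_\ell,y_\ell,s_{\ell+1})$ with $x_j\in\mathcal X(s_j)$ and $W(y_j,s_{j+1}|x_j,s_j)>0$ for all $j$. The channel is *connected* if there is a path from every state to every state.

For the energy harvesting channel, we take $S_i=(L_i,E_{i-m},\dots,E_{i-1})$ and let $\mathcal S$ be the set of states reachable from a full battery. This channel is connected, because sending zeros leads from any state to any full-battery state with positive probability.

Logarithms are to base 2, and we write $\alpha=\log|\mathcal Y|$ and $\sigma=\log|\mathcal S|$.

## III. Reset Words

**Definition.** A word $w\in\mathcal Y^\ell$, $\ell\ge1$, is a *reset word* if it is the output of some path, and there is a distribution $\nu$ on $\mathcal S$ such that $W(w_\ell,\cdot\,|x_\ell,s_\ell)$ is proportional to $\nu$ on every path with output $w$.

Thus, whenever $Y^i$ ends with $w$, the state $S_{i+1}$ has law $\nu$ conditionally on $(M,S^i,X^i,Y^i)$. We call this the *reset property*.

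### A. Energy Harvesting Channels with a Reset Word

**Theorem 1.** *The noiseless energy harvesting channel of Section II has a reset word in each of the following cases.*

*(a) Some symbol costs $B$ and, if $m\ge1$, some symbol costs $\bar e$.*

*(b) For some $c>\bar e$, there are symbols of all the costs $0,1,\dots,c$.*

*(c) Some symbol has a cost $c>\bar e$ that is coprime to $\bar e$, and $B\ge c+\bar e-1$.*

*(d) The arrivals are i.i.d. and never zero.*

**Proof:** In case (d), the battery is full after $B$ zeros, so this word is a reset word.

For the other cases, associate with a word $x_1\cdots x_\ell$ the levels obtained from a full battery and maximal arrivals:
$$b_1=B,\qquad b_{j+1}=\min\{b_j-c(x_j)+\bar e,\;B\}.$$
Suppose that $\ell>m$, that $c(x_j)\le b_j$ for all $j$, and that
$$c(x_\ell)=b_\ell,\qquad b_j-c(x_j)+\bar e\le B\quad\text{for } \ell-m\le j<\ell. \tag{2}$$
Then the word is the output of a path. On every such path, $L_j\le b_j$ by monotonicity of (1). Since $x_\ell$ is affordable, $L_\ell=b_\ell$, and sending $x_\ell$ empties the battery.

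If $L_{j+1}=b_{j+1}$ for some $\ell-m\le j<\ell$, then (1) and (2) give $L_j+E_j\ge b_j+\bar e$. This forces $L_j=b_j$ and $E_j=\bar e$. By backward induction, $E_{\ell-m}=\dots=E_{\ell-1}=\bar e$. Hence the law of $S_{\ell+1}$ is the same on all paths, and the word is a reset word. It remains to construct a word satisfying (2).

In case (a), send a symbol of cost $B$ followed by $m$ symbols of cost $\bar e$.

In case (b), send a symbol of cost $\min\{b_j,c\}$ in each slot. No energy overflows, and $b_j$ decreases until it is at most $c$. From then on $c(x_j)=b_j$, and we stop at any such $j>m$.

In case (c), send the symbol of cost $c$ if $b_j\ge c$, and send $0$ otherwise. No energy overflows, because $B\ge c+\bar e-1$. The level enters the set $\{\bar e,\dots,c+\bar e-1\}$ and stays there. This set contains $c$ and has one element in each residue class modulo $c$. Each step adds $\bar e$ modulo $c$, so coprimality gives $b_j=c$ infinitely often. We stop at such a $j>m$. ∎

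Case (a) includes the alphabet $\{0,\dots,B\}$ with $c(x)=x$, for every $B$ and every i.i.d. arrival law. It also includes the BEHC with Markov arrivals, where the reset word is a run of $m+1$ ones. Case (c) includes on-off signaling with arrivals in $\{0,1\}$, any pulse cost $c\ge2$ and any $B\ge c$.

Not every energy harvesting channel has a reset word. Consider binary inputs with $c(x)=x$, i.i.d. Bernoulli($q$) arrivals with $0<q<1$, and $B\ge2$. Any word can be sent while the level stays at $1$, or while it stays at $B$, if $E_j=X_j$. The two paths give different laws for the next state. Our results do not apply to this channel.

### B. Steering

From now on, we fix a connected channel with a reset word $w$. For each state, choose a path that starts there and whose output ends with $w$. To *steer to $w$*, the encoder follows the path chosen for its current state, and starts again whenever a state or an output departs from that path. It steers to a prescribed state in the same way.

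Each attempt has bounded length and succeeds with probability bounded away from zero. The steering times therefore have uniformly geometric tails. Let $d\ge1$ be an integer that bounds all their means, and define
$$K=\lceil\sigma+(2\alpha+1)d+1\rceil,\qquad \delta=2^{-6K-2}. \tag{3}$$

## IV. Timing Representation

A *rule* is a map $a$ that assigns an input $a(s)\in\mathcal X(s)$ to each state. Let $\mathcal A$ be the finite set of rules. A *strategy* $u$ assigns a rule $u(y)$ to each output word $y$, and sends $X_i=u(Y^{i-1})(S_i)$. Unless stated otherwise, a random strategy $U$ is independent of the initial state. The following reduction is standard; see [15] and [10].

**Lemma 1.** *Let $M$ be independent of $S_1$. For any encoder and any $n$, the joint law of $(M,Y^n)$ can be produced by a random strategy $U$ such that $M-U-Y^n$ is a Markov chain.*

**Proof:** Fix a value of $M$, and let $g(x|s,y)$ be the conditional probability of $X_i=x$ given $S_i=s$ and $Y^{i-1}=y$. Use any allowed input when this event has probability zero. The law of $(S_{i+1},Y^i)$ is determined by the law of $(S_i,Y^{i-1})$, by $g$ and by $W$. By induction, the encoder that draws $X_i$ afresh from $g$ produces the same output law.

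Now draw all the entries $U(y)(s)$ in advance, independently, from $g(\cdot|s,y)$. No entry is used twice in a transmission, so the output law is again unchanged. Given $U$, it does not depend on $M$. ∎

A *cycle* starts with $S_1\sim\nu$ and ends at the first time $T$ at which $Y^T$ ends with $w$. We view a cycle as one use of a timing channel with input $U$, output $Y^T$ and duration $T$. To obtain finite alphabets, we stop at $T_N=\min\{T,N\}$ and define
$$R_N=\max_{p(u)}\frac{I(U;Y^{T_N})}{\mathbb E[T_N]+d\,\Pr[T>N]},\qquad
\overline C_N=\max_{p(u)}\frac{I(U;Y^{T_N})+K\Pr[T>N]}{\mathbb E[T_N]}. \tag{4}$$
Only finitely many entries of $u$ matter here, so both maxima exist. We will also use the chain rule bound
$$H(Y^{\tau'}|Y^{\tau})\le\alpha\,\mathbb E[\tau'-\tau], \tag{5}$$
which holds for stopping times $\tau\le\tau'$ of the outputs with finite means.

## V. Achievable Rates

**Lemma 2.** *For every $N\ge1$, $R_N\le C$.*

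**Proof:** The encoder first steers to $w$. It then sends a codeword of $k$ strategies, one per cycle. If a cycle has not ended after $N$ slots, the encoder steers until $w$ appears in the subsequent outputs, and then begins the next cycle. The receiver can locate all these boundaries.

By the reset property, the words $Y^{T_N}$ of successive cycles are the outputs of a discrete memoryless channel whose inputs are the strategies. Fix $p(u)$ and $\epsilon>0$. There are constant composition codes for this channel whose compositions tend to $p(u)$, which carry at least $k(I(U;Y^{T_N})-\epsilon)$ bits, and whose error probability vanishes as $k\to\infty$ [16].

Given the codeword, the cycle durations, including steering, are independent and have uniformly bounded variances. By Chebyshev's inequality, the transmission ends within
$$k\big(\mathbb E[T_N]+d\Pr[T>N]+\epsilon\big)$$
slots with probability tending to one. We use this number, rounded up, as the block length and count an overrun as an error. Letting $\epsilon\to0$ completes the proof. ∎

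## VI. Upper Bounds on the Capacity

### A. The Value of the Initial State

Let $V_n$ be the maximum of $I(U;Y^n)$ when $S_1\sim\nu$. Let $\overline V_n$ be the maximum of $I(U;Y^n)$ over $p(u)$ and over deterministic initial states. We have $V_0=0$ and $0\le V_{n+1}-V_n\le\alpha$.

**Lemma 3.** *For every encoder and every joint law of $(M,S_1)$,*
$$I(M;Y^n)\le V_n+K-\alpha d. \tag{6}$$
*The limit $C^*=\lim V_n/n$ exists, and $C\le C^*\le\alpha$.*

**Proof:** Applying Lemma 1 for each value of $S_1$ gives
$$I(M;Y^n)\le H(S_1)+I(M;Y^n|S_1)\le\sigma+\overline V_n. \tag{7}$$

Let the state $s^*$ and the random strategy $U$ attain $\overline V_n$. Starting from $\nu$, steer to $s^*$ and then begin to use $U$. The steering time $\eta\ge0$ is independent of $U$ and has mean at most $d$. Comparing its law with the probabilities $2^{-(j+1)}$, $j\ge0$, gives $H(\eta)\le d+1$. Given $\eta=j$, at most $j$ of the $n$ outputs produced by $U$ fall outside the block. Therefore, by Lemma 1,
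$$V_n\ge I(U;Y^n|\eta)-H(\eta)\ge\overline V_n-\alpha d-d-1. \tag{8}$$
Combining (3), (7) and (8) gives (6).

Next, split a block into its first $n$ and last $k$ slots, and apply (7) to the second part conditionally on $Y^n$. This yields $\overline V_{n+k}\le\overline V_n+\overline V_k+\sigma$. By Fekete's lemma, $\overline V_n/n$ converges. By (7) and (8), $V_n/n$ has the same limit, which is at most $\alpha$. Fano's inequality and (6) give $C\le C^*$. ∎

The next lemma shows that a favorable initial state and a freely chosen stopping rule together gain at most $K$ bits. The bound does not depend on the length of the transmission.

**Lemma 4.** *For every encoder, every joint law of $(M,S_1)$, and every bounded stopping time $\tau$ of the outputs,*
$$I(M;Y^\tau)\le C^*\,\mathbb E[\tau]+K. \tag{9}$$

**Proof:** Suppose that $\tau\le n_0$, and take $n\ge n_0$. We extend the transmission to $n$ slots. After time $\tau$, the encoder steers to $w$. Let $\rho$ be the first time at which the outputs after $\tau$ contain $w$. This is a stopping time of the outputs, its law does not depend on $n$, and $\mathbb E[\rho]\le\mathbb E[\tau]+d$.

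Let $U'=(U'_1,\dots,U'_n)$ be drawn independently of everything else, with $U'_j$ attaining $V_j$. If $\rho<n$, the encoder uses $U'_{n-\rho}$ in the remaining slots. By the reset property, these slots start from $\nu$, conditionally on $Y^\rho$ and $U'$. The chain rule, applied at time $\min\{\rho,n\}$, gives
$$I(M,U';Y^n)\ge I(M;Y^\tau)+\mathbb E\big[V_{(n-\rho)^+}\big].$$
Bounding the left side by (6), we obtain
$$I(M;Y^\tau)\le\mathbb E\big[V_n-V_{(n-\rho)^+}\big]+K-\alpha d. \tag{10}$$

Average (10) over $n=n_0,\dots,n_1$ and let $n_1\to\infty$. For fixed $j$, the sum of the terms $V_n-V_{(n-j)^+}$ telescopes, so their average tends to $jC^*$. This average always lies in $[0,\alpha j]$. Dominated convergence now gives
$$I(M;Y^\tau)\le C^*(\mathbb E[\tau]+d)+K-\alpha d,$$
and (9) follows from $C^*\le\alpha$. ∎

### B. Truncated Cycle Upper Bound

**Lemma 5.** *For every $N\ge1$, $C^*\le\overline C_N$.*

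**Proof:** Let $n\ge N$, and let $U$ attain $V_n$. Condition on the word $Y^{T_N}$. If it ends with $w$, the next state has law $\nu$ and is conditionally independent of $U$. The remaining outputs then carry at most $V_{n-T_N}$ bits about $U$. Otherwise $T>N$, and by (6) they carry at most $V_{n-N}+K$ bits. Hence
$$V_n\le I(U;Y^{T_N})+K\Pr[T>N]+\mathbb E[V_{n-T_N}]
\le\mathbb E\big[\overline C_N T_N+V_{n-T_N}\big].$$
We have $T_N\ge1$, and $V_n\le\alpha N$ for $n<N$. Induction gives $V_n\le n\overline C_N+\alpha N$ for all $n$. Dividing by $n$ and taking the limit proves the lemma. ∎

## VII. Capacity of Channels with a Reset Word

### A. Optimal Inputs Reset the Channel

The two expressions in (4) differ only through $\Pr[T>N]$. This probability can equal one for some strategies. We show that it is exponentially small at the maximizer of the upper bound.

**Lemma 6.** *Every distribution $p(u)$ that attains $\overline C_N$ satisfies*
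$$\Pr[T>t]\le(1-\delta)^{\lfloor t/(2d)\rfloor},\qquad 0\le t\le N. \tag{11}$$

**Proof:** We may assume $N\ge2d$. Write $\lambda=\overline C_N$. From (5) and $\mathbb E[T_N]\ge N\Pr[T>N]$, we have $\lambda\le\alpha+K/N$. Since $K\ge2\alpha d$, it follows that
$$\lambda d\le K. \tag{12}$$

For any encoder with $M$ independent of $S_1\sim\nu$, define
$$\Phi=I(M;Y^{T_N})-\lambda\,\mathbb E[T_N]+K\Pr[T>N].$$
By Lemma 1 and (4), $\Phi\le0$. Equality holds for $M=U\sim p(u)$.

Fix an output word $y$ of length $t\le N-2d$ that does not contain $w$ and has positive probability under $p(u)$. On the event $Y^t=y$, let $Z=(Y_{t+1},\dots,Y_{T_N})$ be the rest of the truncated cycle. Let $Q$ be its conditional law, and let
$$v=I(U;Z|Y^t=y)-\lambda\,\mathbb E_Q[|Z|]+K\,Q[T>N],$$
where $|Z|$ is the length of $Z$. Given $Y^t=y$, the strategy $U$ may be correlated with $S_{t+1}$, which Lemma 4 allows. That lemma and the inequality $\lambda\ge C^*$ from Lemma 5 give
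$$v\le2K. \tag{13}$$

We now modify the encoder. Let $J$ be an independent Bernoulli($\gamma$) variable with $0<\gamma<1$, and let $M=(J,U)$. The encoder follows $U$, with one exception: if $J=1$ and $Y^t=y$, it steers to $w$ from slot $t+1$ onward. Let $P$ be the law of $Z$ in this exceptional case. The cycle ends no later than the steering does, so $\mathbb E_P[|Z|]\le d$. By (12),
$$v':=-\lambda\,\mathbb E_P[|Z|]+K\,P[T>N]\ge-K. \tag{14}$$

Under the modified encoder, the law of $Z$ given $Y^t=y$ is $Q_\gamma=(1-\gamma)Q+\gamma P$. Moreover,
$$\begin{aligned}
I(J,U;Z|Y^t=y)&=I(J;Z|Y^t=y)+I(U;Z|J,Y^t=y)\\
&\ge\gamma D(P\|Q_\gamma)+(1-\gamma)\,I(U;Z|J=0,Y^t=y).
\end{aligned}$$
The last mutual information is the one that appears in $v$.

Expand $\Phi$ by the chain rule at time $\min\{T,t\}$. The coin $J$ affects neither the outputs up to that time nor the continuation of any word other than $y$. Thus only the term belonging to $y$ changes. Since the original value of $\Phi$ is zero, the modified encoder satisfies
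$$0\ge\Phi\ge\gamma\Pr[Y^t=y]\,\big(D(P\|Q_\gamma)+v'-v\big).$$
Together with (13) and (14), this gives
$$D(P\|Q_\gamma)\le3K. \tag{15}$$

Consider the event $G=\{T\le t+2d\}$. It is determined by $Z$, because $t+2d\le N$. Markov's inequality for the steering time gives $P(G)\ge1/2$. We apply data processing to the indicator of $G$ and bound its binary entropy by one, obtaining
$$D(P\|Q_\gamma)\ge\frac12\log\frac1{Q_\gamma(G)}-1.$$
By (15), $Q_\gamma(G)\ge2^{-6K-2}=\delta$. Letting $\gamma\to0$ yields $Q(G)\ge\delta$.

This holds for every such $y$. Hence $\Pr[T>t+2d]\le(1-\delta)\Pr[T>t]$ whenever $t+2d\le N$. Iterating proves (11). ∎

### B. Exponential Convergence of the Bounds

**Theorem 2.** *For a connected channel with a reset word, and every $N\ge1$,*
$$R_N\le C\le\overline C_N\le R_N+2K(1-\delta)^{\lfloor N/(2d)\rfloor}. \tag{16}$$

**Proof:** The first two inequalities follow from Lemmas 2, 3 and 5. Take a distribution that attains $\overline C_N$, and write $I=I(U;Y^{T_N})$, $\mu=\mathbb E[T_N]$ and $\beta=\Pr[T>N]$. We have $\mu\ge1$ and, by (5), $I\le\alpha\mu$. Using the same distribution in $R_N$, we get
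$$\overline C_N-R_N\le\frac{I+K\beta}{\mu}-\frac{I}{\mu+d\beta}\le(K+\alpha d)\beta\le2K\beta. \tag{17}$$
Lemma 6 with $t=N$ completes the proof. ∎

### C. The Capacity Formula

We now remove the truncation. Untruncated strategies form a countable product of copies of $\mathcal A$, and $p(u)$ denotes a probability measure on this product.

**Theorem 3.** *The capacity of a connected channel with a reset word is*
$$C=\max_{p(u):\ \mathbb E[T]<\infty}\frac{I(U;Y^T)}{\mathbb E[T]}. \tag{18}$$
*The maximum is attained by a distribution that satisfies (11) for all $t\ge0$.*

**Proof:** Suppose that $\mathbb E[T]<\infty$. As $N\to\infty$, we have $\mathbb E[T_N]\to\mathbb E[T]$ and $\Pr[T>N]\to0$. By (5), also $I(U;Y^{T_N})\to I(U;Y^T)$. Lemma 2 then shows that the ratio in (18) is at most $C$.

For the reverse inequality, let $p_N$ attain $\overline C_N$, with the strategies extended arbitrarily beyond depth $N$. By a diagonal argument, all finite marginals of $p_N$ converge, along a subsequence, to those of a measure $p$. For fixed $t$, the quantities $\Pr[T>t]$, $\mathbb E[T_t]$ and $I(U;Y^{T_t})$ are continuous functions of a finite marginal. In particular, $p$ satisfies (11) for all $t$.

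Let $r_t=\sum_{j\ge t}(1-\delta)^{\lfloor j/(2d)\rfloor}$, which tends to zero. For $N\ge t$, Lemma 6 and (5) show that, under $p_N$,
$$0\le\mathbb E[T_N]-\mathbb E[T_t]\le r_t,\qquad
0\le I(U;Y^{T_N})-I(U;Y^{T_t})\le\alpha r_t.$$
The same bounds hold under $p$ with $T$ in place of $T_N$. Let $N\to\infty$ along the subsequence, and then let $t\to\infty$. Since $\Pr[T>N]\to0$ under $p_N$, the values $\overline C_N$ converge to $I(U;Y^T)/\mathbb E[T]$ evaluated at $p$. By Theorem 2, they also converge to $C$. ∎

For the BEHC with i.i.d. arrivals, $w=1$ and the word $Y^T$ is determined by $T$. In that case, (18) is the timing formula of [1, Thm. 1].

## VIII. Computing the Capacity

### A. Convex Formulation

The number of strategies in (4) can be doubly exponential in $N$, which is too many to take advantage of Theorem 2. We therefore replace $p(u)$ by a smaller set of variables.

For a distribution $\pi$ on $\mathcal S$, a rule $a$ and an output letter $b$, let
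$$P(b|\pi,a)=\sum_{s,s'}\pi(s)W(b,s'|a(s),s).$$
When this is positive, the posterior law of the next state is
$$\phi(\pi,a,b)(s')=\frac{\sum_s\pi(s)W(b,s'|a(s),s)}{P(b|\pi,a)}.$$

Call a word *open* if it is shorter than $N$ and does not contain $w$. For the empty word $\varnothing$, let $\Pi(\varnothing)=\{\nu\}$. Let $\Pi(yb)$ be the set of all posteriors $\phi(\pi,a,b)$ with $\pi\in\Pi(y)$ and $a\in\mathcal A$.

We introduce a variable $z(y,\pi,a)\ge0$ for each open $y$, each $\pi\in\Pi(y)$ and each $a\in\mathcal A$. There are at most $N(|\mathcal A||\mathcal Y|)^N$ variables. We impose the constraints
$$\sum_a z(\varnothing,\nu,a)=1,\qquad
\sum_{a'}z(yb,\pi',a')=\sum_{\pi,a:\ \phi(\pi,a,b)=\pi'}z(y,\pi,a)P(b|\pi,a), \tag{19}$$
the second for every open $yb$ and every $\pi'\in\Pi(yb)$. If $y$ is open and $yb$ is not, we set
$$Q_z(yb)=\sum_{\pi,a}z(y,\pi,a)P(b|\pi,a).$$

**Lemma 7.** *Every $p(u)$ induces a nonnegative solution $z$ of (19), and every such solution is induced by some $p(u)$. Under this correspondence, $Y^{T_N}$ has law $Q_z$, and*
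$$\mathbb E[T_N]=\sum_{y,\pi,a}z(y,\pi,a),\qquad
I(U;Y^{T_N})=H(Q_z)-\sum_{y,\pi,a}z(y,\pi,a)\,H\big(P(\cdot|\pi,a)\big). \tag{20}$$

**Proof:** Let $\pi_u(y)$ be the law of the current state given $U=u$ and the output history $y$. Define
$$z(y,\pi,a)=\Pr\big[Y^{|y|}=y,\ \pi_U(y)=\pi,\ U(y)=a\big]. \tag{21}$$
Given $U$ and the history $y$, the next output has law $P(\cdot|\pi_U(y),U(y))$, and the posterior is updated by $\phi$. This gives (19) and the law $Q_z$. The duration $T_N$ is the number of open words visited, which gives the first identity in (20). The second follows from the chain rule for $H(Y^{T_N}|U)$.

Conversely, let $z\ge0$ satisfy (19). Draw the rules $U(y)$ in order of increasing $|y|$. The rules at the proper prefixes of $y$ determine both $\pi_U(y)$ and the probability that $U$ produces $y$. Given the rules already drawn, choose $U(y)=a$ with probability proportional to $z(y,\pi_U(y),a)$. Choose arbitrarily if $y$ cannot occur or if these weights all vanish. Induction on $|y|$, using (19), shows that (21) holds. ∎

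In these variables, $I(U;Y^{T_N})$ is concave, while $\mathbb E[T_N]$ and $\Pr[T>N]$ are linear. Both ratios in (4) can therefore be maximized by convex programming.

### B. Complexity

**Theorem 4.** *Fix a connected channel with a reset word and rational transition probabilities. Its capacity can be computed within an additive error $\epsilon$ in time polynomial in $1/\epsilon$. In particular, this holds for each channel in Theorem 1 whose arrival probabilities are rational.*

**Proof:** Let $0<\epsilon<1$ and choose $N=2d\lceil\delta^{-1}\ln(4K/\epsilon)\rceil$. By Theorem 2, $0\le\overline C_N-C\le\epsilon/2$. Since $N=O(\log(2/\epsilon))$, the number of variables and constraints in (19) is polynomial in $1/\epsilon$. The posteriors and the coefficients are rational numbers with $O(N)$ bits.

Define
$$F(\lambda)=\max_z\ \big\{I(U;Y^{T_N})+K\Pr[T>N]-\lambda\,\mathbb E[T_N]\big\}.$$
This function vanishes at $\overline C_N\in[0,\alpha+K]$. Because $\mathbb E[T_N]\ge1$, it decreases with slope at most $-1$. Bisection thus locates $\overline C_N$ within $\epsilon/2$ from $O(\log(2/\epsilon))$ evaluations of $F$, each accurate to $\epsilon/8$.

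By Lemma 7, each evaluation maximizes a linear function plus a sum of terms $-x\log x$ over an explicit rational polytope. For $x<\xi$, replace each such term by its tangent at $\xi$. The resulting function is concave on the whole real line, and it differs from the original by at most $2\xi$ for $x\ge0$. We take $\xi$ to be a small constant times $\epsilon$ divided by the number of terms. The ellipsoid method, run in the affine hull of the polytope, finds the maximum to the required accuracy in time polynomial in the size of the program and in $\log(1/\epsilon)$ [17]. ∎

The degree obtained in this proof is exponential in $K$, so the theorem describes the dependence on $\epsilon$ and gives no efficiency guarantee as $B$ grows. The constant $\delta$ is not needed to use the bounds. They are valid for every $N$, and (17) certifies their gap from the value of $\Pr[T>N]$ at the maximizer.

When the tree and the sets of posteriors are small, the computation is much faster.

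**Corollary 1.** *For the BEHC with a unit battery, i.i.d. arrivals and a fixed rational harvesting probability $q\in(0,1)$, the capacity can be computed within $\epsilon$ in time polynomial in $\log(1/\epsilon)$.*

**Proof:** The open words are $0^t$ for $0\le t<N$. There are two rules: stay silent, or send a pulse if the battery is charged. After $0^t$, the posterior probability of an empty battery is $(1-q)^k$ for some $1\le k\le t+1$. The program thus has at most $N(N+1)$ variables, and the proof of Theorem 4 applies. ∎

## IX. Extension to Noisy Channels with Feedback

Theorems 2–4 were proved for the general model of Section II. They therefore also apply when $X_i$ passes through a discrete memoryless channel whose output is fed back to the encoder, provided that a reset word exists.

Say that an output letter *certifies* an input $x$ if it has positive probability under $x$ and zero probability under every input of a different cost. The proof of Theorem 1 uses only the costs of the transmitted symbols. Hence, if every symbol of the word constructed there has a certifying output, these outputs form a reset word for the noisy channel.

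This gives the feedback capacity over an erasure channel, with erasure probability less than one, in all four cases of Theorem 1. For i.i.d. arrivals and the alphabet $\{0,\dots,B\}$ with $c(x)=x$, it also covers every channel on this alphabet with $Y\le X$ and $\Pr[Y=B|X=B]>0$. Feedback is needed in these arguments so that the encoder knows where the receiver sees a reset.

## X. Conclusion

We have extended the timing description of the unit-battery channel to noiseless energy harvesting channels that have a reset word. These include channels with arbitrary finite batteries and with Markov arrivals. Optimal inputs produce the reset word at a rate bounded away from zero, even when the encoder is free to avoid it. This yields a single-cycle capacity formula, exponentially convergent convex bounds and, for each fixed channel with rational parameters, an algorithm that is polynomial in the inverse accuracy. We have not settled whether such an algorithm exists for the binary channel with unit-cost pulses, Bernoulli arrivals and $B\ge2$, or for noisy channels without feedback.

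## References

[1] K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus, "The binary energy harvesting channel with a unit-sized battery," arXiv:1408.6504.

[2] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] Y. Dong, F. Farnia, and A. Özgür, "Near optimal energy control and approximate capacity of energy harvesting communication," arXiv:1405.1156.

[4] D. Shaviv, P.-M. Nguyen, and A. Özgür, "Capacity of the energy harvesting channel with a finite battery," arXiv:1506.02024.

[5] W. Mao and B. Hassibi, "Capacity analysis of discrete energy harvesting channels," arXiv:1606.08973.

[6] D. Shaviv and A. Özgür, "Capacity of the AWGN channel with random battery recharges," arXiv:1506.02792.

[7] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[8] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

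[9] E. Shemuel, O. Sabag, and H. H. Permuter, "Capacity of the binary energy harvesting channel," arXiv:2502.07566.

[10] E. Shemuel, O. Sabag, and H. H. Permuter, "Finite-state channels with feedback and state known at the encoder," arXiv:2212.12886.

[11] A. Grigorescu, H. Boche, R. F. Schaefer, and H. V. Poor, "Capacity of finite state channels with feedback: Algorithmic and optimization theoretic properties," arXiv:2201.11639.

[12] D. Blackwell, "The entropy of functions of finite-state Markov chains," in *Trans. First Prague Conf. Information Theory, Statistical Decision Functions, Random Processes*, 1957.

[13] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[14] D. Koller, N. Megiddo, and B. von Stengel, "Efficient computation of equilibria for extensive two-person games," *Games Econ. Behav.*, vol. 14, 1996.

[15] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, vol. 37, 1966.

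[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
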